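# Recovering Hidden Causal Networks from Slowly Varying Nonstationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Xiang showed that a network of Gaussian processes, coupled by time-varying filters and driven by stationary noise, can be identified when every node is observed. We ask what remains identifiable when only some nodes, possibly just one, are observed and the number of the others is unknown. For generically varying filters and sufficiently diverse noise spectra, we give a complete answer. The observed evolutionary spectrum determines the number of hidden nodes and a reduced graph, in which the children of each node are replaced by the nearest minimum vertex cut between them and the observed set. When the filter orders are unrestricted, no other feature of the graph is identifiable. In particular, one scalar Gaussian process determines a hidden tree of any size that feeds it. The reduced graph can be estimated consistently from a single trajectory.

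## I. Introduction

Restricted structural causal models, such as the linear non-Gaussian model [2], make a causal graph identifiable from observational data. Hidden variables weaken these guarantees. A hidden node with one child can be absorbed into that child, so even the number of nodes is lost [3]. For non-Gaussian or heterogeneous noise, Adams, Hansen and Zhang [4] found necessary and sufficient graphical conditions for generic identification. One condition asks that the children of each node form the *unique* minimum cut between themselves and the observed nodes. Dai, Albrecht, Spirtes and Zhang [5] recently described all equivalence classes of the non-Gaussian model through path ranks. In both theories, a single observed variable reveals no hidden structure.

For stationary time series, [6] and [7] identify effects among observed processes in the presence of hidden ones. Hendrickx, Gevers and Bazanella [8] also identify the filters between unmeasured nodes. They show that this is generically possible exactly when the children of each node have vertex-disjoint paths to the measured nodes. However, they assume that the graph is known and that every node receives a known input.

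Changing coefficients are another source of identification [9], [10]. With hidden variables, [11] carries the rank constraints of the homogeneous case over to a class of nonstationary models. Our starting point is the model of Du and Xiang [1], in which the edges of a directed acyclic graph (DAG) carry time-varying lag polynomials and the noises are stationary and Gaussian. They observe every node. Yet each process in their model is a sum of filtered noises from all of its ancestors, which suggests a question: *how much of its ancestry can be read from that process alone?*

We answer this question for an arbitrary observed set, with three results. First, the evolutionary spectrum determines an explicit reduced graph on all the nodes, hidden ones included. The reduced graph equals the true graph exactly under the path condition of [8], although we know neither the graph, nor its size, nor any input. This covers hidden chains, trees and layered networks that cannot be identified in [4], [5]. Second, the reduced graph is all that can be identified. Third, one trajectory suffices for consistent recovery.

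The underlying idea is that noises passing through a common filter share spectral zeros that move in time, and a stationary noise cannot imitate a moving zero. The difficulty is that Gaussian data do not separate the contributions of the different noises. We recover only their linear span over a field of rational functions, and extract the graph from that span by factorization.

Section II contains the model and the identifiability results, and Section III the estimator. Proofs are in the appendices.

### A. Notation

The lag operator is $\mathsf B$, and $\mathrm{PA}(k)$ and $\mathrm{CH}(k)$ are the parents and children of node $k$. Paths are directed, may have length zero, and contain their endpoints. "Earliest" refers to a fixed causal ordering. We write $K=\mathbb R(z)$, and a bar denotes the substitution $z\mapsto1/z$. A Laurent polynomial has degree at most $L$ if its exponents lie in $[-L,L]$.

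## II. Model Identifiability with Hidden Nodes

### A. Partially observed network with stationary noise

Fix a nonempty set $O$ of observed nodes. A *graph* is a finite DAG $\mathcal G$ with nodes $V\supseteq O$ in which every node has a path to $O$. We write $\mathcal G\cong\mathcal G'$ if two graphs agree after relabeling hidden nodes. A *model* on $\mathcal G$ is the system of [1],

$$
X_t^v=\sum_{k\in\mathrm{PA}(v)}\Phi_{t,T}^{k\to v}(\mathsf B)X_t^k+N_t^v,\qquad v\in V. \tag{1}
$$

The noises are independent, centered, stationary Gaussian processes with bounded spectral densities $f_v$. We observe $X^O_1,\dots,X^O_T$.

Slow variation is expressed in rescaled time [13]. The operator on an edge $e$ has lags $j=0,\dots,p_e$, with coefficients $\phi_{e,j}(t/T)+O(1/T)$, uniformly in $t\le T$. The real functions $\phi_{e,j}$ are Lipschitz on $[0,1]$ and are extended constantly to the left. Put $\Phi_e(u,z)=\sum_j\phi_{e,j}(u)z^j$.

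Attach an indeterminate $a_e$ to each edge. Let $\psi_v\in\mathbb R[a]^O$ be the vector whose entry $\psi_v^o$ sums the products of edge variables over all paths from $v$ to $o$. Thus

$$
\psi_v=\delta_v+\sum_{w\in\mathrm{CH}(v)}a_{vw}\psi_w,
$$

where $\delta_v$ is the unit vector at $v$ if $v\in O$, and zero otherwise. Substituting $a_e=\Phi_e(u,z)$ gives a vector $\Psi_v(u,z)$. The *evolutionary spectrum* [12], [13] of the observations is

$$
F(u,\omega)=\sum_{v\in V}P_v(u,e^{-i\omega})f_v(\omega),\qquad P_v=\Psi_v\bar\Psi_v^{\top}. \tag{2}
$$

It is determined by the observed laws, since $\mathsf E[X_t^O(X_{t-h}^O)^\top]\to\int_{-\pi}^{\pi}e^{ih\omega}F(u,\omega)\,d\omega$ as $T\to\infty$ and $t/T\to u$.

All models under comparison have at most $n_0$ nodes and orders $p_e\le p_0$. Set $L=n_0^2p_0$. We allow $n_0=p_0=L=\infty$, meaning that no bounds are known.

**Assumption 1.** Every $p_e\ge1$, and no nonzero polynomial in the functions $\phi_{e,j}$ vanishes on an interval.

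**Assumption 2.** If real Laurent polynomials $q_v$ of degree at most $L$ satisfy $\sum_vq_v(e^{-i\omega})f_v(\omega)=0$ almost everywhere, then every $q_v$ is zero.

A model satisfying both assumptions is called *regular*.

**Example 1.** Cosine coefficients, of the kind used in [1], can satisfy Assumption 1. Take $\phi_{e,j}(u)=\alpha_{e,j}+\beta_{e,j}\cos(\lambda_{e,j}u)$ with nonzero amplitudes and rationally independent frequencies. A polynomial relation on an interval would extend to all real $u$, and by Kronecker's theorem the values are dense in a box.

Assumption 2 holds for stable autoregressive noises of order greater than $L$ with pairwise coprime polynomials. Indeed, $q_v$ would have to cancel more than $2L$ poles of $f_v$. It holds with $L=\infty$ for $f_v=\exp(\beta_v\cos\omega)$ with distinct $\beta_v$, as one sees by analytic continuation to $z\to+\infty$.

**Remark 1.** Time variation, lags and colored noise are all needed. Suppose that $O=\{o\}$. With time-invariant filters, $F$ is the spectrum of a single node. With filters of order zero, it is the spectrum of a star of order-zero filters pointing to $o$. With white noises, the Fejér–Riesz factorization of $F-f_o/2$ gives a model with two nodes.

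### B. The reduced graph

A set $S$ *separates* a set $A$ if every path from $A$ to $O$ meets $S$. It is *linked* if there are $|S|$ vertex-disjoint paths from $S$ to $O$. By Menger's theorem, every separator of $A$ of minimum size is linked. Minimum separators form a lattice [14], so exactly one of them is separated by all the others. This one is nearest to $A$, and we denote it by $C(A)$.

**Definition 1.** The *reduced graph* $\mathcal G^*$ has the same nodes as $\mathcal G$, and the children of $k$ in $\mathcal G^*$ are $C(\mathrm{CH}(k))$. We call $\mathcal G$ *reduced* if $\mathcal G^*=\mathcal G$.

Every edge of $\mathcal G^*$ corresponds to a path of $\mathcal G$, so it asserts a true ancestral relation. A node keeps its children exactly when they are linked. Hence the reduced graphs are those satisfying the condition of [8].

Call $(k,S)$ a *cut pair* if $S$ is linked, $k\notin S$, and $S$ separates $\mathrm{CH}(k)$. Define the score

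$$
\sigma(\mathcal G)=\bigl(|V|,\ \#\{\text{linked sets}\},\ -\#\{\text{cut pairs}\}\bigr),
$$

and compare scores lexicographically.

### C. Identifiability

**Theorem 1.** *Suppose that a regular model on $\mathcal G$ and an arbitrary model on $\mathcal G'$ have the same evolutionary spectrum.*

*(I) We have $\sigma(\mathcal G)\le\sigma(\mathcal G')$, and equality implies $\mathcal G^*\cong\mathcal G'^*$.*

*(II) If the second model is also regular, then $\mathcal G^*\cong\mathcal G'^*$. In particular, the numbers of hidden nodes agree.*

Appendix A gives the proof. The converse, proved in Appendix B, concerns the processes themselves, so it applies to every inference method.

**Theorem 2.** *Let $n_0=p_0=\infty$. For every graph $\mathcal G$ there are regular models on $\mathcal G$ and on $\mathcal G^*$ whose observed processes are identical for every $T$.*

Thus, when the orders are unrestricted, a feature of the graph is identifiable over regular models if and only if it is a function of $\mathcal G^*$.

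**Remark 2.** The construction in Theorem 2 may use large orders. Prior knowledge of small orders could identify more than $\mathcal G^*$, and we do not settle that case.

When $O=\{o\}$, the child of a hidden node $k$ in $\mathcal G^*$ is the first node after $k$ that lies on every path from $k$ to $o$. This graph is known as the post-dominator tree.

**Corollary 1.** *Over regular models, the evolutionary spectrum of a single process determines the number of its ancestors and their post-dominator tree. If the network is a tree directed towards the observed node, this is the network itself.*

**Example 2.** Let $O=\{0\}$. The chain $2\to1\to0$ and the star $2\to0\leftarrow1$ have spectra

$$
f_0+|\Phi_{10}|^2f_1+|\Phi_{10}\Phi_{21}|^2f_2
\qquad\text{and}\qquad
f_0+|\Phi_{10}|^2f_1+|\Phi_{20}|^2f_2.
$$

Only in the chain do two terms share moving zeros. Corollary 1 says that no choice of the unknown noise spectra can disguise this difference between regular models.

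**Example 3.** Take three or more layers of two nodes each, with all four edges from each layer to the next, and observe the last layer. The uniqueness condition of [4] fails. By the path-rank criterion of [5], the non-Gaussian model cannot distinguish this graph from the one in which every hidden node points directly to both observed nodes. Both graphs are reduced, so Theorem 1 distinguishes them at any depth.

The gains of the filters can also be recovered. Call a node *pendant* if it is hidden, has no parent, and has exactly one child.

**Corollary 2.** *Suppose that two regular models on reduced graphs have the same evolutionary spectrum. After relabeling, the graphs coincide, and there are constants $r_v>0$, equal to one on $O$, such that*

$$
|\Phi'_{ks}(u,e^{-i\omega})|^2=\frac{r_k}{r_s}\,|\Phi_{ks}(u,e^{-i\omega})|^2
$$

*for every edge $k\to s$ with $k$ not pendant.*

See Appendix C for the proof. The constants correspond to the units of the hidden processes. The exception arises because a pendant node enters (2) only through the sum $|\Phi_{ks}|^2f_k+f_s$.

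### D. Path polynomials and moving zeros

Theorem 1 rests on four lemmas, proved in Appendix E. The first translates graph properties into algebra.

**Lemma 1.** *(I) The vectors $\psi_s$, $s\in S$, are linearly independent over $\mathbb R(a)$ if and only if $S$ is linked.*

*(II) Let $k\notin S$. Then $S$ separates $\mathrm{CH}(k)$ if and only if $\psi_k-\delta_k=\sum_{s\in S}g_s\psi_s$ for some polynomials $g_s\in\mathbb R[a]$.*

Now fix a regular model. Introduce indeterminates $x=(x_{e,j})$ for its coefficients, and identify

$$
a_e=\sum_jx_{e,j}z^j,\qquad b_e=\bar a_e.
$$

Since $p_e\ge1$, the forms $a_e,b_e$ and the variables $x_{e,j}$ with $j\ge2$ are a linear coordinate system for the polynomial ring $K[x]$. By Assumption 1, an element of $K[x]$ is determined by its values at $x=\phi(u)$. We may therefore regard $P_v=\psi_v\bar\psi_v^\top$ as a matrix over $K[x]$. A statement holds for *generic* $u$ if it holds on an open dense subset of $[0,1]$. A nonzero element of $K(x)$ has a nonzero value in $K$ for generic $u$.

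Primes of $K[x]$ are taken up to factors in $K$, and $\operatorname{ord}_\pi$ denotes the exponent of a prime $\pi$ in a rational function. Irreducible elements of $\mathbb R[a]$, $\mathbb R[b]$ and $\mathbb R[x]$ remain prime in $K[x]$. Call a prime *pure* if it comes from $\mathbb R[a]$ or $\mathbb R[b]$, and *moving* if it does not come from $\mathbb R[x]$.

**Lemma 2.** *(I) Every pure prime is moving.*

*(II) Let $0\ne Q\in K(x)$. If $Q(\phi(u),z)$ is a Laurent polynomial for generic $u$, then $\operatorname{ord}_\pi Q\ge0$ for every moving prime $\pi$.*

In the next two lemmas, $W=\sum_{v\in I}c_vP_v$, where $I\neq\varnothing$ and each $c_v\in K$ is nonzero. We call $I$ the *support* of $W$.

**Lemma 3.** *The matrix $W$ is nonzero. If it has rank one, the vectors $\psi_v$, $v\in I$, are proportional. If moreover $|I|\ge2$, the earliest node of $I$ is hidden.*

**Lemma 4.** *Let $W$ have rank one, let $k\in I$, and write $W=RP_k$ with $R\in K(x)$.*

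*(I) For every irreducible $\pi\in\mathbb R[a]$, $\operatorname{ord}_\pi R\le0$.*

*(II) If $|I|\ge2$, exactly one non-pure prime $\chi(W)$ occurs in $R$. It has exponent one, is moving, and does not depend on $k$.*

*(III) If $W'$ is another such matrix and $\chi(W')=\chi(W)$, then $W'$ is a $K$-multiple of $W$.*

In words, mixing several nodes creates moving zeros that no other mixture shares.

## III. Model Estimation

Let $n_0,p_0,\kappa$ be finite and known. For integers $l,h\ge0$, define

$$
m_{l,h}=\int_0^1u^l\int_{-\pi}^{\pi}e^{ih\omega}F(u,\omega)\,d\omega\,du,
\qquad
\hat m_{l,h}=\frac1T\sum_{t=h+1}^T\Bigl(\frac tT\Bigr)^lX_t^O(X_{t-h}^O)^\top .
$$

We use the norm $\|m\|^2=\sum_{l,h}2^{-l-h}\|m_{l,h}\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Call a model *admissible* if its coefficient functions are bounded by $\kappa$ and $\kappa$-Lipschitz, and $0\le f_v\le\kappa$. Let $\mathcal K(\mathcal G')$ be the set of arrays $m$ of admissible models on $\mathcal G'$, regular or not.

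**Algorithm 1** (recovery of the reduced graph)

*Input:* $X_1^O,\dots,X_T^O$ and $n_0,p_0,\kappa$.

1. Compute $\hat m$.
2. Accept every graph $\mathcal G'$ with at most $n_0$ nodes such that $\operatorname{dist}(\hat m,\mathcal K(\mathcal G'))\le T^{-1/4}$.
3. Choose an accepted graph of least score and return its reduced graph. If none is accepted, remain undecided.

**Theorem 3.** *If the data come from a regular admissible model on $\mathcal G$, Algorithm 1 returns $\mathcal G^*$, up to relabeling hidden nodes, with probability $1-O(T^{-1/2})$.*

The proof is in Appendix D.

**Remark 3.** The implied constant depends on the model, and the search is exhaustive. Theorem 3 shows that one trajectory contains the information. We do not claim a uniform sample complexity or an efficient implementation.

## Appendix A: Proof of Theorem 1

Primes on symbols refer to the second model. Part (II) follows by applying (I) in both directions, so we prove (I).

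*Step 1: the span.* View $P_v$ and $P'_w$ as $K$-valued functions of an index $\iota\in[0,1]\times O\times O$. Their values are Laurent polynomials of degree at most $(n_0-1)p_0$.

Choose a basis $P'_{w_1},\dots,P'_{w_r}$ of the $K$-span of the $P'_w$, and indices $\iota_1,\dots,\iota_r$ at which its matrix of values is nonsingular. Given any index $\iota_0$, let $\lambda(W)$ be the determinant of the values of $W,P'_{w_1},\dots,P'_{w_r}$ at $\iota_0,\dots,\iota_r$. This linear functional has Laurent polynomial coefficients and annihilates every $P'_w$. Applying it to the equality of the spectra gives

$$
\sum_v\lambda(P_v)(e^{-i\omega})\,f_v(\omega)=0\quad\text{almost everywhere}.
$$

Each $\lambda(P_v)$ has degree at most $(n_0+1)(n_0-1)p_0\le L$, so it vanishes by Assumption 2. Expanding along the row of $\iota_0$ expresses $P_v$ through the $P'_{w_j}$, with coefficients in $K$ that do not depend on $\iota_0$.

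The $P_v$ are linearly independent by Lemma 3, so $|V'|\ge|V|$. If the inequality is strict, we are done. Otherwise both families are bases of the same space, and

$$
P'_w=\sum_vc_{wv}P_v
$$

for an invertible matrix $(c_{wv})$ over $K$. Some term of its determinant is nonzero, so we can label $V'$ by $V$ in such a way that every $c_{vv}\ne0$.

*Step 2: linked sets.* Each $P'_w$ is now a nonzero matrix over $K[x]$. Its $2\times2$ minors vanish for all $u$, so it has rank one.

Consider an observed node $o$ of $\mathcal G'$. Since $(P'_o)_{oo}=1$, Lemma 3 shows that $\psi_v^o\ne0$ for every $v$ in the support of $P'_o$. The polynomials $\psi_v^o\bar\psi_v^o$ have no common monomials in $(a,b)$, and only the one with $v=o$ is constant. Hence $P'_o=P_o$. The labeling therefore fixes $O$, and comparing the columns indexed by $o$ gives $\Psi'_o=\Psi_o$.

For every $v$, Lemma 3 gives $P'_v=R_vP_v$ with $0\ne R_v\in K(x)$. Consequently, for generic $u$ there are nonzero $\mu_v\in K$, depending on $u$, such that

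$$
\Psi'_v=\mu_v\Psi_v,\qquad \mu_v\bar\mu_v=R_v(\phi(u),z),\qquad \mu_o=1\quad(o\in O). \tag{3}
$$

By Lemma 1(I), every set linked in $\mathcal G$ is then linked in $\mathcal G'$. If $\mathcal G'$ has more linked sets, we are done. Assume from now on that the linked sets coincide.

*Step 3: cut pairs.* Let $(k,S)$ be a cut pair of $\mathcal G'$. By Lemma 1(II), for every $u$,

$$
\Psi'_k-\delta_k=\sum_{s\in S}g'_s\Psi'_s,\qquad g'_s\in\mathbb R[z].
$$

By (3), the left side equals $\mu_k(\Psi_k-\delta_k)$, whether $k$ is hidden or observed. Thus $\Psi_k-\delta_k$ lies in the $K$-span of the $\Psi_s$ for generic $u$. The minors expressing this dependence vanish identically by Assumption 1. Since $S$ is linked, there are unique $g_s\in\mathbb R(a)$ with

$$
\psi_k-\delta_k=\sum_{s\in S}g_s\psi_s,
$$

and $g'_s=g_s\mu_k/\mu_s$ for generic $u$. We show that each $g_s$ is a polynomial.

Suppose that $g_s\ne0$, and put

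$$
Q=g_s\bar g_s\,R_k/R_s. \tag{4}
$$

For generic $u$, its value is the Laurent polynomial $g'_s\bar g'_s$. By Lemma 2(II), $Q$ has nonnegative order at every moving prime.

Suppose that the support of $P'_s$ has two or more nodes. The moving prime $\chi(P'_s)$ has order one in $R_s$. It has order zero in $g_s\bar g_s$, all of whose prime factors are pure. It must therefore occur in $R_k$. Then the support of $P'_k$ also has at least two nodes, and $\chi(P'_k)=\chi(P'_s)$. By Lemma 4(III), $P'_k$ and $P'_s$ are proportional over $K$, although they are distinct members of a basis. This contradiction shows that

$$
R_s\in K\quad\text{whenever }g_s\ne0. \tag{5}
$$

Now let $\pi\in\mathbb R[a]$ be irreducible. It is moving and does not occur in $\bar g_s$ or $R_s$. Lemma 4(I) gives

$$
0\le\operatorname{ord}_\pi Q=\operatorname{ord}_\pi g_s+\operatorname{ord}_\pi R_k\le\operatorname{ord}_\pi g_s.
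$$

Hence $g_s\in\mathbb R[a]$. By Lemma 1(II), $(k,S)$ is a cut pair of $\mathcal G$. This proves $\sigma(\mathcal G)\le\sigma(\mathcal G')$, with equality only if the cut pairs coincide.

*Step 4: reconstruction.* The minimum separators of $\mathrm{CH}(k)$ are linked and do not contain $k$. They are therefore the smallest sets $S$ for which $(k,S)$ is a cut pair. A linked set $S$ separates a node $c$ exactly when $c\in S$, or when $c\notin O$ and $(c,S)$ is a cut pair. The cut pairs thus determine which minimum separator is separated by all the others, and so they determine $\mathcal G^*$. ∎

## Appendix B: Proof of Theorem 2

*Step 1: an equivalent model.* Start from any model on $\mathcal G$, and write $C_k=C(\mathrm{CH}(k))$. For $c\in C_k$, compose the edge operators along each path from $k$ to $c$ that meets $C_k$ only at $c$. Let $\Theta^{k\to c}$ be the sum of these compositions.

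Let $\mathcal T_k$ be the total operator from $N^k$ to $X^O$. Splitting each path of positive length at its first node in $C_k$ gives

$$
\mathcal T_k=\delta_k+\sum_{c\in C_k}\mathcal T_c\,\Theta^{k\to c}.
$$

No commutativity is used here. By induction in reverse causal order, the model on $\mathcal G^*$ with operators $\Theta^{k\to c}$ and the same noises has the same observed processes. Up to $O(1/T)$, its coefficients are those obtained by multiplying and adding the polynomials $\Phi_e(t/T,z)$. Its coefficient functions are therefore $\Gamma(\phi(u))$ for a polynomial map $\Gamma$.

We will choose the orders so that the image of $\Gamma$ contains an open set. Composition with $\Gamma$ then sends nonzero polynomials to nonzero polynomials, so Assumption 1 passes to the new model. Example 1 supplies a regular model on $\mathcal G$ with these orders, which completes the proof.

*Step 2: the orders.* Choose increasing integers $\eta(k)$ in reverse causal order. Give each edge $k\to v$, in either graph, the order $\eta(k)-\eta(v)$.

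Suppose that $k$ has children and that $\eta$ has been chosen at all later nodes. Put $A=\mathrm{CH}(k)$ and $C=C_k$. Let $M(a)$ be the $C\times A$ matrix whose entry $M_{cv}$ sums the paths from $v$ to $c$ that meet $C$ only at $c$. The new polynomials at $k$ are

$$
\Theta_{kc}=\sum_{v\in A}M_{cv}(\Phi)\,\Phi_{kv}. \tag{6}
$$

Homogenize each later filter $\Phi_e$ to a binary form of degree $p_e$, and allow complex coefficients. Then $M_{cv}$ is zero or a form of degree $\eta(v)-\eta(c)$.

Evaluation at any nonzero point of $\mathbb C^2$ maps the coefficients linearly onto the space of edge values. By Lemma 5 in Appendix E, the coefficients for which $M$ loses row rank at that point have codimension at least two. The rank depends only on the corresponding point of the projective line, so the union of these exceptional sets has codimension at least one. Fix coefficients outside the union.

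The maximal minors of $M$ now have no common zero except possibly the origin. By the Nullstellensatz, they generate an ideal containing all forms of sufficiently high degree. By Cramer's rule, a maximal minor times any unit vector is a polynomial combination of the columns of $M$. Taking homogeneous components, we find that for large enough $\eta(k)$, the map (6) sends the tuples of forms of degrees $\eta(k)-\eta(v)$ *onto* those of degrees $\eta(k)-\eta(c)$. Choose such an $\eta(k)$.

This surjectivity holds wherever a certain nonzero real polynomial in the coefficients does not vanish. It therefore holds for all $k$ at some real point. There the Jacobian of $\Gamma$ is block triangular with surjective diagonal blocks. Hence the image of $\Gamma$ contains an open set. ∎

## Appendix C: Proof of Corollary 2

The two scores are equal, so the graphs coincide under the labeling of Appendix A. Apply Step 3 there with $S=\mathrm{CH}(k)$, for which $g_s=a_{ks}$ and $g'_s=\Phi'_{ks}$. By (5), $R_s\in K$ for every node that has a parent. Also, $R_o=1$ on $O$.

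Let $k$ be hidden, with no parent and at least two children. No $\psi_v$ with $v\ne k$ involves the variables $a_{ks}$. If such a vector were proportional to $\psi_k=\sum_sa_{ks}\psi_s$, it would be proportional to each $\psi_s$, contradicting their independence. By Lemma 3, $P'_k$ has support $\{k\}$. Thus $R_k\in K$ for every node that is not pendant.

For an edge leaving such a node, (4) gives, for generic $u$,

$$
\Phi'_{ks}\bar\Phi'_{ks}=\rho\,\Phi_{ks}\bar\Phi_{ks},\qquad \rho=R_k/R_s\in K.
$$

Given a complex $\zeta\ne0$, Assumption 1 for both models lets us choose such a $u$ with both products nonzero at $\zeta$. So $\rho$ has no zero or pole in $\mathbb C\setminus\{0\}$. Since $\rho=\bar\rho$, it is constant, and it is positive. Following paths to $O$ shows that the $R_v$ of non-pendant nodes are positive constants $r_v$. Continuity extends the identity to all $u$. ∎

## Appendix D: Proof of Theorem 3

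Each $X_t^O$ is a moving average of the noises of bounded length, with coefficients within $O(1/T)$ of those of $\Psi_v(t/T,\cdot)$. By Lipschitz continuity,

$$
\|\mathsf E\hat m_{l,h}-m_{l,h}\|_F=O\bigl((1+l+h)/T\bigr).
$$

The covariance matrix $\Sigma$ of the whole sample has bounded operator norm, because the filters and noise spectra are bounded. Each entry of $\hat m_{l,h}$ is a quadratic form whose matrix has squared Frobenius norm at most $1/T$. Its variance is thus at most $2\|\Sigma\|^2/T$. Summing gives $\mathsf E\|\hat m-m\|^2=O(1/T)$. By Markov's inequality, $\|\hat m-m\|\le T^{-1/4}$ with probability $1-O(T^{-1/2})$.

Pad all filters with zeros to order $p_0$. The admissible parameters form a compact set, with the uniform topology for the coefficients and the weak-* topology for the spectra. Each $m_{l,h}$ is continuous on this set and bounded uniformly in $l,h$. Hence every $\mathcal K(\mathcal G')$ is compact. There are finitely many graphs, so for large $T$, on the event above, the accepted graphs are exactly those with $m\in\mathcal K(\mathcal G')$. They include $\mathcal G$.

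The array $m$ determines $F$, since polynomials in $u$ are dense and negative lags follow by transposition. Every accepted graph therefore carries a model with spectrum $F$. By Theorem 1(I), an accepted graph of least score has reduced graph $\mathcal G^*$, up to relabeling. ∎

## Appendix E: Technical Lemmas

**Proof of Lemma 1.** Part (I) is Lindström's theorem on path matrices [15].

For (II), suppose that $S$ separates $\mathrm{CH}(k)$. Splitting each path of positive length from $k$ at its first node in $S$ gives the identity. Conversely, suppose that a path of positive length from $k$ to $o\in O$ avoids $S$. Set $a_e=1$ on this path and $a_e=0$ elsewhere. Entry $o$ of $\psi_k-\delta_k$ becomes one, while $\psi_s^o=0$ for all $s\in S$. No identity with polynomial coefficients is then possible. ∎

**Proof of Lemma 2.** (I) Suppose that $\pi(a)=c(z)q(x)$, with $\pi\in\mathbb R[a]$ nonconstant and $q\in\mathbb R[x]$. Setting $x_{e,j}=0$ for $j\ge1$ shows that $c$ is constant. Then $\pi(a)$ is unchanged by $z\mapsto1/z$, so $\pi(a)=\pi(b)$, which is impossible. The case of $\mathbb R[b]$ is symmetric.

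(II) Write $Q=Q_1/Q_2$ with $Q_1,Q_2$ coprime in $\mathbb R[x,z]$. Suppose that a moving prime $\pi$, normalized to be irreducible in this ring, divides $Q_2$. It has positive degree in $z$ and is not divisible by $z$. Its leading coefficient, its constant coefficient and its resultant with $Q_1$, all taken with respect to $z$, are nonzero elements of $\mathbb R[x]$. For generic $u$ none of them vanishes at $\phi(u)$. Then $\pi(\phi(u),\cdot)$ has a nonzero complex root that is not a root of $Q_1(\phi(u),\cdot)$. This gives $Q(\phi(u),\cdot)$ a nonzero pole, a contradiction. ∎

**Proof of Lemma 3.** For fixed $o$, the polynomials $\psi_v^o$ with distinct $v$ have no common monomials, and neither do the products $\psi_v^o\bar\psi_v^o$. Choosing $o$ reachable from $I$ gives $W_{oo}\ne0$.

For the other claims, we use induction on $|I|$. Let $W$ have rank one, with $|I|\ge2$, and let $w$ be the earliest node of $I$. Write $W=c_wP_w+W_1$. Then $W_1$ is nonzero and involves no edge leaving $w$.

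If $w$ were observed, row $w$ and column $w$ of $W_1$ would vanish, while $(P_w)_{ww}=1$. Taking a Schur complement would give $\operatorname{rank}W=1+\operatorname{rank}W_1\ge2$. So $w$ is hidden.

Setting $a_e=0$ on the edges leaving $w$ now turns $W$ into $W_1$, so $W_1$ has rank one. By induction its path vectors are proportional, and $W_1$ is a nonzero multiple of $P_v$ for any $v\in I\setminus\{w\}$. If $\psi_w$ and $\psi_v$ were independent, so would be $\bar\psi_w$ and $\bar\psi_v$, and $W$ would have rank two. ∎

**Proof of Lemma 4.** By Lemma 3, we can choose $o$ with $y_v:=\psi_v^o\ne0$ for all $v\in I$. Then

$$
W_{oo}=\sum_{v\in I}c_vy_v\bar y_v,\qquad R=\frac{W_{oo}}{y_k\bar y_k}.
$$

(I) If $\pi^j$ divides $W_{oo}$, it divides the coefficient of every monomial in $b$. The $\bar y_v$ have no common monomials, so $\pi^j$ divides $y_k$.

(II) Let $w$ be the earliest node of $I$. Call $a_e,b_e$ the *$w$-variables* when $e$ leaves $w$. We have

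$$
W_{oo}=c_wy_w\bar y_w+B,
$$

where $B\neq0$ is free of $w$-variables. Since $w$ is hidden, $y_w$ and $\bar y_w$ are nonzero linear forms in disjoint sets of $w$-variables. A product of two independent linear forms plus a nonzero constant is irreducible. Hence $W_{oo}$ is irreducible over the field generated by $K$ and the other coordinates.

By Gauss's lemma, $W_{oo}=D\chi$, where $\chi$ is prime and $D$ is free of $w$-variables. Let $\chi_2$ be the part of $\chi$ that is quadratic in the $w$-variables. Then

$$
D\chi_2=c_wy_w\bar y_w. \tag{7}
$$

All prime factors of $D$ and $\chi_2$ are therefore pure. The prime $\chi$ involves both $a$ and $b$, so it is the only non-pure prime in $R$, and it has exponent one. Changing $k$ alters $R$ only by pure factors.

Suppose that $\chi$ were a $K$-multiple of an element of $\mathbb R[x]$. Then so would be $\chi_2$, which is also its quadratic part in the $x_{e,j}$ with $e$ leaving $w$. No prime factor of $\chi_2$ would be moving, contrary to Lemma 2(I). Hence $\chi$ is moving.

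(III) The node $w$ is the earliest node whose variables occur in $\chi$. The supports of $W$ and $W'$ therefore have the same earliest node, and we can use the same $o$ for both. Write $W'_{oo}=D'\chi$. Equation (7) gives $D'/D=c'_w/c_w$, so $W'_{oo}=(c'_w/c_w)W_{oo}$. Comparing monomials gives $c'_v=(c'_w/c_w)c_v$ for all $v$. ∎

The last lemma is in the spirit of results on the generic zeros of structured linear systems [16]. We prove the form that we need.

**Lemma 5.** *Let $A\neq\varnothing$ and $C=C(A)$, and define $M(a)$ as in Appendix B. The set of complex edge values $a$ with $\operatorname{rank}M(a)<|C|$ has codimension at least two.*

*Proof.* Let $H$ be the set of nodes reachable from $A$ by paths avoiding $C$. Every child of a node of $H$ lies in $H\cup C$. Suppose that $y^\top M(a)=0$ with $0\ne y\in\mathbb C^C$, and extend $y$ by

$$
y_v=\sum_{w\in\mathrm{CH}(v)}a_{vw}y_w,\qquad v\in H. \tag{8}
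$$

For $v\in A$ we have $y_v=(y^\top M)_v=0$. The support $U$ of $y$ thus avoids $A$ and meets $C$. Let $J$ be the set of nodes of $H$ that have a child in $U$. By (8), $U\cap H\subseteq J$.

The set $C'=(C\setminus U)\cup(J\setminus U)$ separates $A$. Indeed, follow a path from $A$ to its first node in $C$. Either that node is outside $U$, or the path has entered $U$ from a node of $J\setminus U$.

However, $C'$ does not separate $C$. Take $c\in C\cap U$. Since $C$ is linked, some path from $c$ to $O$ meets $C$ only at $c$. This path avoids $H$, for otherwise a path from $A$ to $O$ would avoid $C$. So it avoids $C'$.

By the definition of $C(A)$, the separator $C'$ is not minimum. Thus $|J\setminus U|\ge|C\cap U|+1$, which gives $|J|\ge|U|+1$.

For fixed $U$, the vector $y$ has $|U|-1$ parameters up to scale. For fixed $y$, the equations (8) with $v\in J$ are $|J|$ nontrivial affine equations in disjoint sets of edge variables. The corresponding values of $a$ have codimension at least $|J|-(|U|-1)\ge2$. There are finitely many choices of $U$. ∎
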